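# Algorithmic Mutual Information and the Unifilar Order Estimator: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dębowski (2020) bounded the power-law growth of algorithmic mutual information by that of a strongly consistent estimator of the unifilar order. The hard part of this result is that the estimator does not underestimate, which he derived from the theory of asymptotically mean stationary channels. We replace that derivation with an inequality for a single finite string. If the estimator returns $k$, then the word frequencies of the string are close to the word probabilities of a $k$-state source, because otherwise a larger automaton would gain too much likelihood by repeating one small bet. Underestimation is then excluded by compactness. We give a self-contained proof of the whole result under its original hypotheses. We also shorten the proof that the bound is tight for Oracle processes.

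## 1 Introduction

Write $K(u)$ for the prefix-free Kolmogorov complexity of a string $u$, and $J(u;v):=K(u)+K(v)-K(u,v)$ for the algorithmic mutual information. According to a hypothesis that goes back to Hilberg [1], the information $J(x_1^n;x_{n+1}^{2n})$ between adjacent blocks of a natural text increases as a power of $n$. Dębowski [2], see also [3], related this growth to the unifilar order $M^P$. This is the least number of states of a hidden Markov model with deterministic state updates that generates the source.

His main result concerns an estimator $\mathbb M$ of this order and has two parts.

- **Consistency** [2, Theorems 2 and 3]. For every stationary ergodic process over a finite alphabet, $\mathbb M(X_1^n)$ tends to $M^P$ almost surely and in expectation, also if $M^P=\infty$. The probability of overestimation is at most $1/[n(n+1)]$.
- **Information bound** [2, Theorem 5]. For every stationary process over a finite alphabet, the growth exponent of the expected estimator bounds that of the expected redundancy of a certain universal mixture. Hence it also bounds that of the expected algorithmic mutual information.

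We prove both parts for the same estimator and with no further assumptions. Comparisons below refer to the proofs in [2], which are the simplest that we know. We have three aims.

- The first and principal aim is an elementary proof that $\mathbb M$ does not underestimate. In [2], this step uses almost sure universality of the mixture, the Kieffer–Rahe theorem on Markov channels [4], the ergodic theorem for asymptotically mean stationary processes [5], and conditional information for infinite $\sigma$-fields. We use none of these, and entropy does not appear in our proof of consistency. We need only convergence of word frequencies, a quadratic lower bound for the logarithm, and the Bolzano–Weierstrass theorem.
- The second aim is to make the whole argument checkable in one place. The overestimation bound and the information bound have short proofs in [2], and their ideas remain Dębowski's. We prove them together with the auxiliary statements that they require, and we dispense with almost sure universality and with Brudno's theorem.
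- The third aim is a short proof that the information bound is attained by Oracle processes [2, Section 7]. Counting the visited states reduces the original integral estimates to two geometric series.

The devices in our key step have known sources. A gambler who waits for a fixed word and then bets on the next symbol is due to Schnorr and Stimm [6]. See [7] for a quantitative version and [8, Theorem 2.4] for Bernoulli measures. Enlarging a machine by a window of recent symbols is familiar from Feder, Merhav, and Gutman [9]. Limit points of empirical state distributions are used, for example, in [10]. Our observation is that the definition of $\mathbb M$ caps the gain of such a gambler when the odds are set by the maximum likelihood automaton itself, and that this cap suffices to exclude underestimation.

The estimator descends from those of Merhav, Gutman, and Ziv [11] and of Ziv and Merhav [12]. Other estimators for unifilar sources were shown to be consistent by Weinberger and Feder [13], for irreducible aperiodic sources, and by Wieczyński [14], for prescribed classes with a bounded number of states.

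The exposition is linear. Sections 2 and 3 contain definitions and two standard inequalities. Section 4 contains the new step. Consistency is proved in Section 5 and the information bound in Section 6, which completes the main result. Section 7 treats Oracle processes. We write $x_j^k:=x_j\ldots x_k$, $\lambda$ for the empty word, $\mathbf E$ for expectation, and $\log$ and $\ln$ for the binary and natural logarithms.

## 2 Basic objects

We first recall the definitions from [2]. Fix an alphabet $\mathbb X$ of $D<\infty$ symbols. A *$k$-state automaton* $(y,\tau,\varepsilon)$ consists of an initial state $y\in\{1,\ldots,k\}$, a transition table $\tau:\{1,\ldots,k\}\times\mathbb X\to\{1,\ldots,k\}$, and a probability distribution $\varepsilon(\cdot|s)$ on $\mathbb X$ for each state $s$. Let $\tau(s,u)$ denote the state reached from $s$ by reading a word $u$. The automaton assigns to a string the probability

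$$
\mathbb P(x_1^n|k,y,\tau,\varepsilon):=\prod_{i=1}^n\varepsilon(x_i|y_i),\qquad y_i:=\tau(y,x_1^{i-1}).
$$

For a distribution $\pi$ on the states, put

$$
\mathbb P(u|k,\pi,\tau,\varepsilon):=\sum_s\pi(s)\,\mathbb P(u|k,s,\tau,\varepsilon).
$$

For a stationary process $(X_i)_{i\in\mathbb Z}$ over $\mathbb X$, write $P(u):=P(X_1^{|u|}=u)$. Its *unifilar order* $M^P$ is the least $k$ for which some $(\pi,\tau,\varepsilon)$ satisfies $P(u)=\mathbb P(u|k,\pi,\tau,\varepsilon)$ for all words $u$. If there is no such $k$, then $M^P:=\infty$.

Let $w_k:=1/[k(k+1)]$, so that $\sum_{k\ge1}w_k=1$. The maximum likelihood and the Ryabko mixture of normalized maximum likelihoods [15, 16] are

$$
\hat{\mathbb P}(x_1^n|k):=\max_{y,\tau,\varepsilon}\mathbb P(x_1^n|k,y,\tau,\varepsilon),
\qquad
\mathbb P(x_1^n):=\sum_{k=1}^\infty w_k\,\frac{\hat{\mathbb P}(x_1^n|k)}{\sum_{v\in\mathbb X^n}\hat{\mathbb P}(v|k)}.
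$$

Both are positive, and the mixture is a probability distribution on each $\mathbb X^n$. The *unifilar order estimator* is

$$
\mathbb M(x_1^n):=\min\{k:\hat{\mathbb P}(x_1^n|k)\ge w_n\mathbb P(x_1^n)\}. \tag{1}
$$

For $k\ge n$, an automaton can use a separate state at each position, so $\hat{\mathbb P}(x_1^n|k)=1$. In particular, $\mathbb M(x_1^n)\le n$.

## 3 Two inequalities

We need two standard bounds for the maximum likelihood, versions of which are also used in [2]. An automaton that emits $uv$ from state $y$ emits $v$ from state $\tau(y,u)$. Therefore

$$
\hat{\mathbb P}(uv|k)\le\hat{\mathbb P}(u|k)\,\hat{\mathbb P}(v|k). \tag{2}
$$

The second bound is that for all $k$ and $x_1^n$,

$$
\hat{\mathbb P}(x_1^n|k)\le(n+1)^{ck}\,\mathbb P(x_1^n),\qquad c:=2D+3. \tag{3}
$$

It suffices to check this for $k\le n$, since the left side is constant for $k\ge n$. Given $(y,\tau)$, the likelihood is maximized by the empirical emission frequencies, with uniform emissions at unvisited states. These are determined by $kD$ counts from $\{0,\ldots,n\}$. So the maximum is always attained on a fixed list of at most

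$$
k^{kD+1}(n+1)^{kD}\le(n+1)^{2kD+1}
$$

automata. Each of them has total mass one on $\mathbb X^n$, whence $\sum_{v\in\mathbb X^n}\hat{\mathbb P}(v|k)\le(n+1)^{2kD+1}$. Keeping only the $k$-th term of the mixture and using $w_k\ge(n+1)^{-2}$ gives (3).

The finite list also shows that $\hat{\mathbb P}$ is computable. So is $\mathbb P$, because its terms with $k\ge n$ add up to $D^{-n}/n$.

## 4 Word frequencies

In this section we show that the automaton accepted by the estimator reproduces the word frequencies of the string. No random process is involved. Given $x_1^n$, let

$$
N(u):=\#\{1\le j\le n-|u|:\ x_j^{j+|u|-1}=u\}.
$$

**Theorem 1.** *Suppose that $\mathbb M(x_1^n)=k$. Let $(y,\tau,\varepsilon)$ attain $\hat{\mathbb P}(x_1^n|k)$, and let $\pi$ be the empirical distribution of its states $y_1,\ldots,y_n$. Then for every word $u$,*

$$
\left|\frac{N(u)}{n}-\mathbb P(u|k,\pi,\tau,\varepsilon)\right|\le C\sqrt{\frac{\ln(n+1)}{n}},
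$$

*where $C$ depends only on $k$, $|u|$, and $D$.*

**Proof:** Let $N(s,u)$ be the number of positions $j$ counted in $N(u)$ for which $y_j=s$. Fix a state $s$, a word $u$ of length $\ell\ge0$, and a symbol $a$. Put $p:=\varepsilon(a|\tau(s,u))$ and

$$
T:=\{\ell<i\le n:\ y_{i-\ell}=s,\ x_{i-\ell}^{i-1}=u\},\qquad
\xi(b):=\mathbf 1\{b=a\}-p,\qquad
\Delta:=\sum_{i\in T}\xi(x_i).
$$

We have $|T|=N(s,u)$, and $\Delta$ differs from $N(s,ua)-pN(s,u)$ by at most one, the difference coming from $i=n$.

To bound $\Delta$, we build an automaton that bets at the times in $T$. Its states are the pairs $(r,v)$, where $r$ is an old state and $v$ is a word of length at most $\ell$. There are $k':=k(1+D+\cdots+D^\ell)$ of them. It starts in $(y,\lambda)$ and appends each symbol that it reads to $v$. Whenever $v$ becomes longer than $\ell$, it removes the first symbol $b$ of $v$ and replaces $r$ with $\tau(r,b)$. Thus its state $(r,v)$ just before $x_i$ satisfies $\tau(r,v)=y_i$, and it equals $(s,u)$ exactly when $i\in T$.

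In a state $(r,v)\ne(s,u)$, let the new automaton emit according to $\varepsilon(\cdot|\tau(r,v))$. In the state $(s,u)$, let it emit $b$ with probability

$$
\varepsilon(b|\tau(s,u))\,[1+\delta\,\xi(b)],\qquad |\delta|\le\tfrac12.
$$

These numbers are nonnegative and sum to $1+\delta(p-p)=1$. The likelihood of the new automaton is the left side of the following chain, where we apply (3) and then (1):

$$
\hat{\mathbb P}(x_1^n|k)\prod_{i\in T}[1+\delta\,\xi(x_i)]
\le\hat{\mathbb P}(x_1^n|k')
\le(n+1)^{ck'}\,\mathbb P(x_1^n)
\le(n+1)^{ck'+2}\,\hat{\mathbb P}(x_1^n|k).
$$

Cancel $\hat{\mathbb P}(x_1^n|k)$ and take logarithms. Since $\ln(1+\eta)\ge\eta-\eta^2$ for $|\eta|\le\frac12$, we get

$$
\delta\Delta-n\delta^2\le(ck'+2)\ln(n+1).
$$

Taking $\delta=\pm\frac12\sqrt{\ln(n+1)/n}$ yields $|\Delta|\le(2ck'+5)\sqrt{n\ln(n+1)}$. Consequently,

$$
N(s,ua)=N(s,u)\,\varepsilon(a|\tau(s,u))+O\big(\sqrt{n\ln(n+1)}\big).
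$$

Starting from $N(s,\lambda)=n\pi(s)$, induction on $|u|$ gives

$$
N(s,u)=n\pi(s)\,\mathbb P(u|k,s,\tau,\varepsilon)+O\big(\sqrt{n\ln(n+1)}\big),
$$

with constants depending only on $k$, $|u|$, and $D$. Sum over $s$ and divide by $n$. $\Box$

## 5 Order estimation

We can now prove the first part of the main result.

**Theorem 2** ([2, Theorems 2 and 3]). *Every stationary ergodic process over $\mathbb X$ satisfies $P(\mathbb M(X_1^n)>M^P)\le w_n$ and*

$$
\lim_{n\to\infty}\mathbb M(X_1^n)=M^P\ \text{ almost surely},\qquad
\lim_{n\to\infty}\mathbf E\,\mathbb M(X_1^n)=M^P.
$$

**Proof:** *Overestimation.* We may assume $M^P<\infty$. If $\mathbb M(x_1^n)>M^P$, then

$$
P(x_1^n)\le\hat{\mathbb P}(x_1^n|M^P)<w_n\mathbb P(x_1^n).
$$

Summing over such strings gives the probability bound. By the Borel–Cantelli lemma, $\limsup_n\mathbb M(X_1^n)\le M^P$ almost surely.

*Underestimation.* By the Birkhoff ergodic theorem, almost every realization $(x_i)$ satisfies $N(u)/n\to P(u)$ for all words $u$. Fix such a realization and suppose that $k:=\liminf_n\mathbb M(x_1^n)$ is finite. Then $\mathbb M(x_1^n)=k$ for infinitely many $n$. For these $n$, Theorem 1 supplies parameters $(\pi_n,\tau_n,\varepsilon_n)$, which do not depend on $u$. Along a subsequence, $\tau_n$ equals a fixed $\tau$ and $(\pi_n,\varepsilon_n)$ converges to some $(\pi,\varepsilon)$. Along this subsequence, for every word $u$,

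$$
P(u)=\lim\frac{N(u)}n=\lim\mathbb P(u|k,\pi_n,\tau,\varepsilon_n)=\mathbb P(u|k,\pi,\tau,\varepsilon).
$$

Hence $M^P\le k$.

*Expectation.* Since $\mathbb M(X_1^n)\le n$, we have $\mathbf E\,\mathbb M(X_1^n)\le M^P+nw_n$, where $nw_n\to0$. The Fatou lemma gives $\liminf_n\mathbf E\,\mathbb M(X_1^n)\ge M^P$. $\Box$

Working with one realization also removes a delicate point. The argument in [2] treats the joint process of symbols and automaton states as ergodic. This can fail, for instance when fair coin flips drive an automaton that stores the first flip forever. Our proof needs no property of that joint process.

## 6 Mutual information

This section proves the second part of the main result. Power-law growth is measured by the *Hilberg exponent*

$$
\operatorname{hilb}s(n):=\limsup_{n\to\infty}\frac{\log\max\{1,s(n)\}}{\log n}.
$$

It is not increased by adding $O(\log n)$ or by multiplying by a positive factor $O(\log n)$.

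We use the following textbook facts [17, 18], where $H$ and $I$ denote Shannon entropy and mutual information.

- The entropy rate of a stationary process is $h^P=\inf_mH(X_0|X_{-m}^{-1})$, and $H(X_1^n)\ge nh^P$.
- *Gibbs inequality:* if $q\ge0$ and $\sum_xq(x)\le C$, then $\mathbf E[-\log q(X)]\ge H(X)-\log C$.
- *Kraft inequality:* $\sum_x2^{-K(x)}\le1$.
- *Coding theorem:* if $q\ge0$ is a lower semicomputable function of strings and $\sum_xq(x)\le1$, then $q(x)=O(2^{-K(x)})$.
- For strings of equal length, $K(u,v)=K(uv)+O(1)$.

For a stationary process, define the redundancies

$$
\begin{aligned}
R_1(n)&:=H(X_1^n)-nh^P,\\
R_2(n)&:=\mathbf E\,K(X_1^n)-nh^P,\\
R_3(n)&:=\mathbf E[-\log\mathbb P(X_1^n)]-nh^P,
\end{aligned}
$$

and put $J_i(n):=2R_i(n)-R_i(2n)$. By stationarity, these differences are the three kinds of mutual information considered in [2]:

$$
\begin{aligned}
J_1(n)&=I(X_1^n;X_{n+1}^{2n}),\\
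J_2(n)&=\mathbf E\,J(X_1^n;X_{n+1}^{2n})+O(1),\\
J_3(n)&=\mathbf E\log\frac{\mathbb P(X_1^{2n})}{\mathbb P(X_1^n)\,\mathbb P(X_{n+1}^{2n})}.
\end{aligned}
$$

Let $\beta_i^P:=\operatorname{hilb}R_i(n)$ and $\beta_{\mathbb M}^P:=\operatorname{hilb}\mathbf E\,\mathbb M(X_1^n)$. In the next proof, the telescoping sum comes from [19] and the last step from [2].

**Theorem 3** ([2, Theorem 5 and the relations preceding it]). *Every stationary process over $\mathbb X$ satisfies $\beta_i^P=\operatorname{hilb}J_i(n)$ for $i=1,2,3$, and*

$$
\beta_1^P\le\beta_2^P\le\beta_3^P\le\beta_{\mathbb M}^P\le1.
$$

**Proof:** The Gibbs and Kraft inequalities give $0\le R_1\le\min\{R_2,R_3\}$. The coding theorem for $q(x)=w_{|x|}\mathbb P(x)$ gives $R_2(n)\le R_3(n)+O(\log n)$. Thus $\beta_1^P\le\beta_2^P\le\beta_3^P$.

An automaton that stores the last $m$ symbols and starts in $X_{1-m}^0$ shows that

$$
\hat{\mathbb P}(X_1^n|D^m)\ge\prod_{i=1}^nP(X_i|X_{i-m}^{i-1}).
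$$

By (3), it follows that

$$
R_3(n)\le n\,[H(X_0|X_{-m}^{-1})-h^P]+cD^m\log(n+1).
$$

As $m$ is arbitrary, $R_i(n)=o(n)$ for each $i$. In particular, $\beta_i^P\le1$.

Since $J_i\le2R_i$, we have $\operatorname{hilb}J_i(n)\le\beta_i^P$. For the converse, we may assume $\operatorname{hilb}J_i(n)<1$. Take any $\gamma$ with $\operatorname{hilb}J_i(n)<\gamma<1$, so that $J_i(n)\le Cn^\gamma$ for some $C$ and all $n$. Because $R_i(n)=o(n)$, telescoping gives

$$
R_i(n)=\sum_{j=0}^\infty\frac{J_i(2^jn)}{2^{j+1}}\le Cn^\gamma\sum_{j=0}^\infty2^{j(\gamma-1)}=O(n^\gamma).
$$

Hence $\beta_i^P=\operatorname{hilb}J_i(n)$.

Finally, let $k:=\mathbb M(x_1^{2n})$. Applying (1), (2), and (3) in turn,

$$
w_{2n}\mathbb P(x_1^{2n})
\le\hat{\mathbb P}(x_1^n|k)\,\hat{\mathbb P}(x_{n+1}^{2n}|k)
\le(n+1)^{2ck}\,\mathbb P(x_1^n)\,\mathbb P(x_{n+1}^{2n}).
$$

Taking logarithms and expectations, we obtain

$$
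J_3(n)\le2c\log(n+1)\,\mathbf E\,\mathbb M(X_1^{2n})+2\log(2n+1).
$$

So $\beta_3^P\le\beta_{\mathbb M}^P$. The bound $\beta_{\mathbb M}^P\le1$ holds because $\mathbb M(X_1^n)\le n$. $\Box$

This completes the proof of the main result. By Theorems 2 and 3, all four exponents vanish for stationary ergodic sources of finite unifilar order, whether or not these are computable.

## 7 Oracle processes

We finish with the examples from [2] for which the information bound is tight. Let $\mathbb X=\{0,1,2\}$. Fix $\theta\in(0,1)$ and an algorithmically random binary sequence $z$, so that $K(z_1^m)\ge m-O(1)$. Let $\psi(k)$ be the binary expansion of $k\ge1$ without its leading digit.

The *Oracle($\theta$) process* has hidden states $\mathsf Av$ and $\mathsf Bv$ for $v\in\{0,1\}^*$, which evolve as follows.

- In state $\mathsf Av$, it emits each bit $b$ with probability $\theta/2$ and moves to $\mathsf Avb$. With the remaining probability $1-\theta$, it emits $2$ and moves to $\mathsf Bv$.
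- In state $\mathsf B\psi(k)$, it emits $z_k$ and moves to $\mathsf A\lambda$.

The state process $(Y_i)$ is taken with its stationary distribution

$$
\pi(\mathsf Av)=\frac{1-\theta}{2-\theta}\Big(\frac\theta2\Big)^{|v|},\qquad
\pi(\mathsf Bv)=(1-\theta)\,\pi(\mathsf Av).
$$

The predictor of [2] is defined by $g(k,x):=b$ if $b$ is the only bit for which the pattern $2\ast\psi(k)\,2\,b$ occurs in $x$, where $\ast$ matches any symbol. Otherwise $g(k,x):=2$. Put

$$
U(x):=\min\{k\ge1:g(k,x)\ne z_k\},\qquad
\beta^P_{g,z}:=\operatorname{hilb}\mathbf E\,U(X_1^n).
$$

**Theorem 4** ([2, Section 7]). *The Oracle($\theta$) process satisfies*

$$
\beta^P_{g,z}=\beta_2^P=\beta_3^P=\beta_{\mathbb M}^P=\beta:=\frac1{1-\log\theta}.
$$

**Proof:** Note that $\theta/2=2^{-1/\beta}$ and $0<\beta<1$. In view of Theorem 3, three inequalities remain.

*First, $\beta_{\mathbb M}^P\le\beta$.* Let $V_n$ be the number of distinct states among $Y_1,\ldots,Y_n$. It is a function of $(Y_1,X_1^n)$. Delete all other states and redirect the transitions into them arbitrarily. The resulting automaton shows that $P(X_1^n|Y_1)\le\hat{\mathbb P}(X_1^n|V_n)$.

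So $\mathbb M(X_1^n)>V_n$ implies $P(X_1^n|Y_1)<w_n\mathbb P(X_1^n)$. Summing over strings as in Theorem 2, this event has probability at most $w_n$ given any value of $Y_1$. Hence $\mathbf E\,\mathbb M(X_1^n)\le\mathbf E\,V_n+1$. By the union bound,

$$
\mathbf E\,V_n\le\sum_s\min\{1,n\pi(s)\}\le2\sum_{l=0}^\infty\min\{2^l,\ n2^{l(1-1/\beta)}\}=O(n^\beta),
$$

where the last sum splits at $2^l=n^\beta$ into two geometric series.

*Second, $\beta\le\beta^P_{g,z}$.* As in [2], we use a union bound over missing words. Condition on $Y_1=\mathsf A\lambda$, which has a fixed positive probability. The output is then a concatenation of independent identically distributed blocks of finite mean length $\mu$. A block equals $\psi(k)2z_k$ with probability

$$
(1-\theta)(\theta/2)^{|\psi(k)|}\ge(1-\theta)k^{-1/\beta}.
$$

Fix $\gamma\in(0,\beta)$, and put $t:=\lfloor n/(2\mu)\rfloor$ and $m:=\lfloor n^\gamma\rfloor$. By the Markov inequality, the first $t$ blocks fit in $X_1^n$ with probability at least $1/2$. The probability that, for some $k\le m$, none of the blocks $2,\ldots,t$ equals $\psi(k)2z_k$ is at most

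$$
m\exp\big(-(t-1)(1-\theta)m^{-1/\beta}\big)\longrightarrow0.
$$

Each symbol $2$ is the penultimate symbol of a block, so the pattern $2\ast\psi(k)\,2\,b$ can occur only with $b=z_k$. Thus $U(X_1^n)>m$ with conditional probability at least $1/2-o(1)$. This gives $\beta^P_{g,z}\ge\gamma$ for every $\gamma<\beta$.

*Third, $\beta^P_{g,z}\le\beta_2^P$.* This is an instance of the theorem about facts from [19], which we prove directly. For $m\ge1$ and $v\in\{0,1\}^m$, let

$$
q(v):=w_m\sum_{x:\ g(1,x)\ldots g(m,x)=v}2^{-K(x)}.
$$

The function $q$ is lower semicomputable, and its sum is at most one by the Kraft inequality. The coding theorem and the randomness of $z$ give $q(z_1^m)=O(2^{-m})$. In other words,

$$
\sum_{x:\ U(x)>m}2^{-K(x)}=O(m^22^{-m}).
$$

Therefore $\sum_x2^{U(x)/2-K(x)}<\infty$, and the Gibbs inequality yields

$$
\mathbf E\big[K(X_1^n)-U(X_1^n)/2\big]\ge H(X_1^n)-O(1).
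$$

Hence $\mathbf E\,U(X_1^n)\le2R_2(n)+O(1)$. $\Box$

## References

[1] W. Hilberg, "Der bekannte Grenzwert der redundanzfreien Information in Texten — eine Fehlinterpretation der Shannonschen Experimente?" *Frequenz*, vol. 44, pp. 243–248, 1990.

[2] Ł. Dębowski, "Bounds for algorithmic mutual information and a unifilar order estimator," arXiv:2011.12845, 2020.

[3] Ł. Dębowski, "A refutation of finite-state language models through Zipf's law for factual knowledge," *Entropy*, vol. 23, no. 9, p. 1148, 2021.

[4] J. C. Kieffer and M. Rahe, "Markov channels are asymptotically mean stationary," *SIAM J. Math. Anal.*, vol. 12, pp. 293–305, 1981.

[5] R. M. Gray and J. C. Kieffer, "Asymptotically mean stationary measures," *Ann. Probab.*, vol. 8, pp. 962–973, 1980.

[6] C. P. Schnorr and H. Stimm, "Endliche Automaten und Zufallsfolgen," *Acta Informatica*, vol. 1, pp. 345–359, 1972.

[7] X. Huang, J. H. Lutz, E. Mayordomo, and D. M. Stull, "Asymptotic divergences and strong dichotomy," arXiv:1910.13615, 2019.

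[8] L. Bienvenu, H. Gimbert, and S. Pulari, "The Agafonov and Schnorr-Stimm theorems for probabilistic automata," arXiv:2502.12307, 2025.

[9] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 38, pp. 1258–1270, 1992.

[10] L. Bienvenu, H. Gimbert, and S. Pulari, "A Markov-chain characterization of finite-state dimension and a generalization of Agafonov's theorem," arXiv:2510.18736, 2025.

[11] N. Merhav, M. Gutman, and J. Ziv, "On the estimation of the order of a Markov chain and universal data compression," *IEEE Trans. Inform. Theory*, vol. 35, pp. 1014–1019, 1989.

[12] J. Ziv and N. Merhav, "Estimating the number of states of a finite-state source," *IEEE Trans. Inform. Theory*, vol. 38, pp. 61–65, 1992.

[13] M. J. Weinberger and M. Feder, "Predictive stochastic complexity and model estimation for finite-state processes," *J. Statist. Plan. Infer.*, vol. 39, pp. 353–372, 1994.

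[14] P. Wieczyński, "Stable reconstruction of finite-state ε-machines from block distributions," arXiv:2612.33578, 2026.

[15] B. Y. Ryabko, "Prediction of random sequences and universal coding," *Probl. Inform. Transm.*, vol. 24, pp. 87–96, 1988.

[16] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inform. Transm.*, vol. 23, pp. 3–17, 1987.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[18] M. Li and P. M. B. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd ed. Springer, 2008.

[19] Ł. Dębowski, "Is natural language a perigraphic process? The theorem about facts and words revisited," *Entropy*, vol. 20, no. 2, p. 85, 2018.
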